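# SUMS OF PSEUDO-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a pseudo-convex function at a single point can prove that the point is a global minimum. This fails for sums, and in particular for Lagrangians, and we determine by how much. Consider a sum of $n+1$ nonnegative pseudo-convex functions on a compact convex set of any dimension. Let $N(n,\rho)$ be the worst-case number of points at which the values and gradients of the terms must be exhibited to prove optimality within a factor $\rho>1$. We show that $N(n,\rho)$ is exactly the number of translates of $-(\rho-1)\Delta$ needed to cover an $n$-simplex $\Delta$, and that this number is $(\rho/(\rho-1))^n$ up to factors polynomial in $n$. For fixed $\rho$, the same exponential rate is a lower bound for randomized first-order methods, even when one term is convex and the others are known linear-fractional functions. For Lipschitz terms the rate is attained, up to an additive tolerance, by solving minimax problems with random weights.

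## 1. Introduction

Let $C$ be a nonempty compact convex subset of the Euclidean space $E^m$. A prime denotes transposition, and vector inequalities are read componentwise. Following Mangasarian [8], a function $\theta$, differentiable on an open set containing $C$, is *pseudo-convex* on $C$ if, for all $x^1,x^2\in C$,

$$(x^2-x^1)'\nabla\theta(x^1)\ge 0\quad\text{implies}\quad\theta(x^2)\ge\theta(x^1).\tag{1.1}$$

For such a function a vanishing gradient proves global optimality, and so do the Kuhn-Tucker conditions under quasi-convex constraints [8, Property 0 and Theorem 1]. Both proofs use data at one point only. Wolfe's duality theorem [15], however, does not carry over [8, Theorem 2(b)]. The Lagrangian of a program with $n$ constraints is a sum of $n+1$ terms, addition destroys (1.1), and a stationary point of the Lagrangian need not minimize it. The usual remedies impose a hypothesis on the sum or change the dual problem [10]. We ask what survives without them, if several points and a loss in the bound are allowed.

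A *system* on $C$ is a finite list $\Theta=(\theta_i)$ of functions that are nonnegative and pseudo-convex on $C$. We write $F=\sum_i\theta_i$, and likewise $\tilde F$ and $F^t$ for systems $\tilde\Theta$ and $\Theta^t$. Two systems of equal length *agree at* $x$ if corresponding terms have the same value and gradient there. A nonempty finite set $X\subset C$ is a *$\rho$-certificate* for $\Theta$ if

$$\min_X F\le\rho\min_C\tilde F\tag{1.2}$$

for every system $\tilde\Theta$ on $C$ that agrees with $\Theta$ at all points of $X$. Thus the data on $X$ prove that the best point of $X$ is optimal within the factor $\rho$. Throughout,

$$n\ge1,\qquad r=n+1,\qquad \rho>1,\qquad B=\frac{\rho}{\rho-1}.$$

Let $N(n,\rho)$ be the least $N$ such that every system with $r$ terms, for every $m$ and $C$, has a $\rho$-certificate of at most $N$ points.

For $a=(a_0,\dots,a_n)\ge0$ write $|a|=\sum_i a_i$. Put $\Delta=\{t\in E^r\mid t\ge0,\ |t|=1\}$, and for $w\in\Delta$ put

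$$D(w,\rho)=\{t\in\Delta\mid t\le\rho w\}=\Delta\cap\bigl(\rho w-(\rho-1)\Delta\bigr).\tag{1.3}$$

Let $\kappa(n,\rho)$ be the least number of these sets that cover $\Delta$. Equivalently, it is the least number of translates of $-(\rho-1)\Delta$ that cover $\Delta$.

Theorem 1 shows that $N(n,\rho)=\kappa(n,\rho)$ and estimates this number for all $n$ and $\rho$. Theorem 2 bounds the cost of finding an approximate minimum from values and gradients. Theorem 3 extends the lower bound to a convex function plus known linear ratios, and separately to well-conditioned data.

Earlier hardness results for such sums rest on complexity assumptions. Freund and Jarre [5] proved NP-hardness for a convex function plus one ratio. Pedramfar, Khanna, Quinn and Aggarwal [12] used averages of pseudo-convex losses to prove constant-factor hardness of online learning unless NP = RP. The approximation schemes for sums of ratios in [3], [9] have cost exponential in the number of terms. The closest unconditional result known to us is combinatorial. For monotone subset minimization on $n$ elements with a membership oracle, Esmer, Kulik, Marx, Neuen and Sharma found the optimal exponential base for the factor $\rho$ to be $1+(\rho-1)^{\rho-1}/\rho^\rho$ (see [4]). At $\rho=2$ their base is $5/4$, while the base found here is $2$.

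## 2. Certificates for sums of pseudo-convex functions and applications

We begin with four auxiliary properties. The first is a minimax form of [8, Theorem 1].

**PROPERTY 0.** *Let $\Theta$ have $r$ terms, let $w\in\Delta$ be strictly positive, and let $x^w$ minimize $\max_i\theta_i(x)/w_i$ over $C$. If the system $\tilde\Theta$ agrees with $\Theta$ at $x^w$, then*

$$F(x^w)\le\max_i\tilde\theta_i(x)/w_i\quad\text{for all }x\in C.$$

*Proof.* Let $v$ be the minimax value, so that $F(x^w)\le v$, and fix $x\in C$. Among the indices with $\theta_i(x^w)=vw_i$ there is one with $(x-x^w)'\nabla\theta_i(x^w)\ge0$. Otherwise a short step toward $x$ would lower the maximum. For this index, (1.1) applied to $\tilde\theta_i$ gives $\tilde\theta_i(x)\ge vw_i$. ∎

Let $K$ be a nonempty closed convex set, and let $d_K$ be the distance to it. Recall that the projection $P_Kx$ is the unique $u\in K$ such that

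$$(x-u)'(y-u)\le0\quad\text{for all }y\in K.\tag{2.1}$$

The function $d_K^2$ is convex, and its gradient $2(x-P_Kx)$ has Lipschitz constant $2$. We write $K[z]$ for the closed convex hull of $K\cup\{z\}$.

**PROPERTY 1.** *Let $u=P_Kx$. If $(x-u)'(z-u)\le0$, then $d_K^2$ and $d_{K[z]}^2$ have the same value and gradient at $x$.*

*Proof.* The inequality in (2.1) holds on $K\cup\{z\}$, hence on $K[z]$. Therefore $P_{K[z]}x=u$. ∎

**PROPERTY 2.** (a) *If $a\ge0$, $|a|\le\rho$, and $w$ is uniformly distributed on $\Delta$, then $a\le\rho w$ with probability $(1-|a|/\rho)^n$.*

(b) $\kappa(n,\rho)\le 9n(\ln r)B^n$.

(c) *A smallest cover uses only strictly positive vectors $w$. Moreover, $\kappa(n,\sigma)=\kappa(n,\rho)$ for some $\sigma>\rho$.*

*Proof.* (a) The set of such $w$ is $a/\rho+(1-|a|/\rho)\Delta$.

(b) Let $Q=\lceil r^2/(\rho-1)\rceil$. Let $U$ consist of the vectors $u$ for which the $Qu_i$ are positive integers with sum $Q+r$. Every $t\in\Delta$ lies below some $u\in U$: start from the integers $\lfloor Qt_i\rfloor+1$ and raise one of them if necessary. The set $U$ has at most $(Q+1)^n\le r^{2n}B^n$ elements, and each satisfies $|u|\le1+(\rho-1)/r<\rho$. By (a), a random $w$ satisfies $u\le\rho w$ with probability at least

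$$B^{-n}(1-1/r)^n\ge B^{-n}/e.$$

Draw $\lceil 2en(\ln r)B^n\rceil$ independent vectors $w$. The expected number of $u\in U$ lying below none of the $\rho w$ is at most $B^n$. Fix an outcome with at most this many exceptions, and add the vector $u/|u|$ for each exception. This gives a cover of size at most $(2en\ln r+2)B^n\le9n(\ln r)B^n$.

(c) If some $w_i=0$, then $D(w,\rho)$ lies in the relative boundary of $\Delta$. After such sets are discarded from a finite cover, the remaining union is closed and contains the relative interior, so it is still $\Delta$.

Next suppose that $\kappa(n,\rho)-1$ vectors give a cover for each member of a sequence $\sigma_j\downarrow\rho$. Pass to a subsequence along which the vectors converge. Each $t\in\Delta$ is covered by the same index infinitely often, so the limit vectors give a cover for $\rho$. This is a contradiction. ∎

An estimate of the order in (b) also follows from the theorem of Rogers and Zong [13]. Comparing volumes gives only $\kappa\ge(\rho-1)^{-n}$, which says nothing for $\rho\ge2$. The next property supplies the missing factor $\rho^n$.

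**PROPERTY 3.** *Let $\sigma>1$ and $\beta=\sigma/(\sigma-1)$. There is a probability measure $\mu$ on $\Delta$ such that*

$$\mu(D(w,\sigma))\le4er\beta^{-n}\quad\text{for all }w\in\Delta.\tag{2.2}$$

*Proof.* The numbers $\binom rk(\beta-1)^k\beta^{-r}$, $0\le k\le r$, form a binomial distribution, whose variance is at most $r/4$. By Chebyshev's inequality, at least three quarters of its mass lies on at most $2\sqrt r+1\le3\sqrt r$ integers. Hence some $k$ satisfies

$$\binom rk(\beta-1)^k\ge\frac{\beta^r}{4\sqrt r}.\tag{2.3}$$

If $k=0$, the right side of (2.2) exceeds $1$ and any $\mu$ will do. Let $k\ge1$, and put $s=k(\beta-1)$. Then $s\sigma=k\beta=k+s$.

On $[0,\infty)$ take a unit mass at $0$ together with the density $se^{s\tau}$. This measure gives $[0,b]$ the mass $e^{sb}$. Its $r$-fold product $\nu$ therefore satisfies

$$\nu\{t\mid t\le\sigma w\}=e^{s\sigma}=e^{k+s}\quad\text{for every }w\in\Delta.\tag{2.4}$$

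Let $\Omega=\{t\ge0\mid |t|\le1\}$. Counting only points with exactly $k$ positive coordinates, and using $e^{s\tau}\ge e^s\tau^s$, we get

$$\nu(\Omega)\ge\binom rk\frac{s^k}{(k-1)!}\int_0^1\tau^{k-1}e^{s\tau}\,d\tau\ge\binom rk\frac{s^ke^s}{(k-1)!\,(k+s)}=\binom rk(\beta-1)^k\frac{k^ke^s}{k!\,\beta}.$$

By (2.3) and $k!\le e\sqrt k\,(k/e)^k$,

$$\nu(\Omega)\ge\frac{\beta^ne^{k+s}}{4er}.\tag{2.5}$$

Draw $t$ from the normalized restriction of $\nu$ to $\Omega$, and raise $t_0$ until $|t|=1$. Let $\mu$ be the law of the result. Raising a coordinate cannot increase the probability that $t\le\sigma w$, so (2.2) follows from (2.4) and (2.5). ∎

**THEOREM 1.** (*Size of certificates*). *For all $n\ge1$ and $\rho>1$ we have $N(n,\rho)=\kappa(n,\rho)$, and*

$$\frac{1}{11(n+1)}\left(\frac{\rho}{\rho-1}\right)^n\le N(n,\rho)\le9n\ln(n+1)\left(\frac{\rho}{\rho-1}\right)^n.\tag{2.6}$$

*The worst case occurs in dimension $n+1$.*

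*Proof.* Once the identity is proved, (2.6) follows from Property 2(b) and from Property 3 with $\sigma=\rho$.

*Upper bound.* Take a smallest cover, whose vectors $w$ are positive by Property 2(c). Let $X$ consist of the corresponding points $x^w$. Suppose that $\tilde\Theta$ agrees with $\Theta$ on $X$, and let $x\in C$. There is a $t\in\Delta$ with $\tilde\theta_i(x)=\tilde F(x)t_i$ for all $i$, and some $w$ of the cover satisfies $t\le\rho w$. Property 0 gives $F(x^w)\le\rho\tilde F(x)$. Hence (1.2) holds.

*Lower bound.* For any $\sigma>\rho$ put

$$\Lambda=\frac{r\ln r+3\rho r}{\sigma-\rho},\qquad c=\sigma\Lambda-r\ln r=\rho\Lambda+3\rho r,\qquad C=[0,e^\Lambda]^r.$$

Define a closed convex set $K$, and a point $z(t)\in C$ for each $t\in\Delta$, by

$$K=\Bigl\{u\in E^r\Bigm| u>0,\ \sum_i\ln u_i\ge c\Bigr\},\qquad z_i(t)=e^{\Lambda t_i}.$$

Let $\Theta$ consist of the functions

$$\theta_i(x)=\tfrac12\ln\bigl(1+x_i^2+d_K(x)^2\bigr),\qquad i=0,\dots,n.\tag{2.7}$$

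Define $\Theta^t$ in the same way with $K[z(t)]$ in place of $K$. Each term is nonnegative and has gradient of norm at most $1$. Each is half the logarithm of a positive differentiable convex function, and so is pseudo-convex on all of $E^r$. We prove two statements.

> (I) For all $x$ and all $t\in\Delta$, $\ F(x)>\rho F^t(z(t))+1$.
>
> (II) For each $x$ there is a $w\in\Delta$ such that $\Theta^t$ agrees with $\Theta$ at $x$ whenever $t\notin D(w,\sigma)$.

Let $u=P_Kx$. Since $u_i^2\le2(x_i^2+d_K(x)^2)$, we have $\theta_i(x)\ge\ln u_i-1$, and so $F(x)\ge c-r$. On the other hand $\theta_i^t(z(t))\le\Lambda t_i+1$, and so $F^t(z(t))\le\Lambda+r$. Statement (I) follows because $c-r>\rho(\Lambda+r)+1$.

If $x\in K$, all the systems agree at $x$ by Property 1. If $x\notin K$, then $\sum_i\ln u_i=c$, and $u-x$ is a positive multiple of the normal $(1/u_0,\dots,1/u_n)$. By Property 1, disagreement at $x$ then requires

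$$\sum_i z_i(t)/u_i<r.$$

This forces $t_i<\Lambda^{-1}\ln(ru_i)$ for every $i$. These bounds do not depend on $t$, and they add up to $\sigma$. If any $t$ satisfies them, they are positive and so form a vector $\sigma w$ with $w\in\Delta$. This proves (II).

Now choose $\sigma$ as in Property 2(c), and let $X$ have fewer than $\kappa(n,\rho)=\kappa(n,\sigma)$ points. The sets $D(w,\sigma)$ attached to these points by (II) miss some $t\in\Delta$. Then $\Theta^t$ agrees with $\Theta$ on $X$, and (I) shows that (1.2) fails. ∎

The example has a direct meaning for duality. The sum of the functions (2.7) tends to infinity with $\|x\|$, so it has a minimum $x^0$ over $E^r$. Consider the program

$$\min\{\theta_0(x)\mid\theta_i(x)-\theta_i(x^0)\le0,\ i=1,\dots,n\}.$$

With $y^0=(1,\dots,1)$, the pair $(x^0,y^0)$ satisfies the Kuhn-Tucker conditions. By [8, Theorem 1], the data at this one point prove that $x^0$ solves the program. The point $x^0$ also minimizes the Lagrangian at $y^0$, which is $F$ minus a constant. But this second fact cannot be proved, even within the factor $\rho$ for $F$, from fewer than $\kappa(n,\rho)$ points. Statements (I) and (II) hold on all of $E^r$, so any smaller set containing $x^0$ is consistent with a program that has the same Kuhn-Tucker pair and has $\inf F^t<F^t(x^0)/\rho$.

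We turn from verifying a solution to finding one. An *evaluation* at $x\in C$ returns the values and gradients of all terms. A *method* knows $C$, chooses its evaluation points by Borel rules from earlier answers and a random seed, and returns a point $\bar x\in C$. Only evaluations are counted. The goal is

$$F(\bar x)\le\rho\min_CF+\eta.\tag{2.8}$$

**THEOREM 2.** (*Number of evaluations*). *Consider systems of $r$ terms, each with Lipschitz constant $L$, on a set $C\subset E^m$ with nonempty interior and diameter $R$.*

(a) *Let $\eta>0$ and $S=1+\lfloor3m\ln(1+\rho rLR/\eta)\rfloor$. Some randomized method achieves (2.8) with probability greater than $1/2$ in at most $\lceil B^n\rceil S$ evaluations. Some deterministic method achieves it in at most $\kappa(n,\rho)S$ evaluations.*

(b) *Let $L=\eta=1$. There is a cube in $E^{n+1}$ with $\ln R=O(Bn^2\ln r)$ on which the following holds. If a method makes at most $T$ evaluations and achieves (2.8) with probability at least $1/2$ for every such system, then*

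$$T\ge\frac{B^n}{60(n+1)}-1.\tag{2.9}$$

*Proof.* (a) For a positive $w\in\Delta$, perform at most $S$ steps of the following kind, starting with the body $C$. Evaluate at the centroid $x$ of the current body, and choose $i$ to maximize $\theta_i(x)/w_i$. Stop if $\nabla\theta_i(x)=0$. Otherwise retain the points $y$ of the body with $(y-x)'\nabla\theta_i(x)\le0$. By Grünbaum's theorem [6], a cut through the centroid retains at most the fraction $1-1/e$ of the volume.

Let $x^*$ minimize $F$, and put

$$a_i=\theta_i(x^*)+\frac{\eta}{\rho r},\qquad\gamma=\Bigl(1+\frac{\rho rLR}{\eta}\Bigr)^{-1},\qquad C^*=x^*+\gamma(C-x^*).$$

Then $\theta_i\le a_i$ on $C^*$, and the right side of (2.8) equals $\rho|a|$. Call $w$ *good* if $a/|a|\le\rho w$.

Suppose that $w$ is good and that no evaluated point satisfies (2.8). At each step,

$$\theta_i(x)\ge w_iF(x)>\rho|a|w_i\ge a_i.$$

By (1.1), $(y-x)'\nabla\theta_i(x)<0$ for all $y\in C^*$. Thus all $S$ cuts are made and all retain $C^*$. It follows that $\gamma^m\le(1-1/e)^S<e^{-S/3}$, contrary to the choice of $S$.

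By Property 2(a), a uniform $w$ is good with probability $B^{-n}$. Among $\lceil B^n\rceil$ independent choices, one is good with probability at least $1-1/e$. Among the vectors of a smallest cover, one is always good. In either case, return the best point evaluated.

(b) Use the systems (2.7) with

$$\sigma=\rho+\frac{\rho-1}{n}.\tag{2.10}$$

Then $\Lambda\le Bnr(\ln r+3)$, which gives the bound on $R$. Since $\sigma-1=(1+1/n)(\rho-1)$ and $\sigma>\rho$, we have $\beta^n\ge B^n/e$. The measure of Property 3 therefore satisfies

$$\mu(D(w,\sigma))\le30rB^{-n}\quad\text{for all }w\in\Delta.\tag{2.11}$$

Fix the seed and run the method on $\Theta$. The evaluation points and the output form a set of at most $T+1$ points. By (II) and (2.11), $\Theta^t$ agrees with $\Theta$ at all of them, except for $t$ in a set of measure at most $30rB^{-n}(T+1)$.

For any other $t$, the run on $\Theta^t$ is the same run, and $F^t(\bar x)=F(\bar x)$. By (I) its output violates (2.8). Averaging over the seed and over $t$ gives $1/2\le30rB^{-n}(T+1)$, which is (2.9). ∎

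The cube in Theorem 2(b) is exponentially large, and every term depends on the hidden point. The last theorem shows that neither feature is the cause of the difficulty. It uses one additional term, which is convex.

**THEOREM 3.** (*One unknown convex term*). *Let $B^n>60r$, $J=\lceil3nrB\rceil$, $m=rJ$ and $C=[0,1]^m$. Divide $x$ into blocks $x^{(0)},\dots,x^{(n)}$ of length $J$. There is a nonnegative pseudo-convex function $\phi$ on $[0,1]^J$ such that the lower bound (2.9), with $\eta=1$, holds for the sums*

$$F(x)=h(x)+\sum_{i=0}^n\phi(x^{(i)}).\tag{2.12}$$

*Here $\phi$ is known to the method, and only the nonnegative differentiable convex function $h$ is unknown. Either one of the following can be required in addition.*

(a) *The function $\phi$ is linear-fractional, with a positive denominator.*

(b) *The gradients of $\phi$ and $h$ are bounded and Lipschitz on their cubes, with constants polynomial in $n$ and $B$.*

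*Proof.* Take $\sigma$ from (2.10). By (2.11) no single $D(w,\sigma)$ is all of $\Delta$, so $\sigma<r$. It suffices to construct systems of the form (2.12) that satisfy (I) and (II) on $C$. The proof of Theorem 2(b) then applies unchanged. Put

$$\delta=\frac1{3r(m+1)},\qquad A=\frac{2J^2}{\delta},\qquad V=\rho(J+r)+1.$$

*The function $\phi$.* For $j=1,\dots,J$ let

$$\omega_j(\tau)=A^j(j-\tau)\ \text{ in case (a)},\qquad\omega_j(\tau)=A\max(j-\tau,0)^3\ \text{ in case (b)}.$$

Put $G(\xi,\tau)=\tau-\xi'\omega(\tau)$. For $\xi\in[0,1]^J$ we have $\partial G/\partial\tau\ge1$ and $G(\xi,0)\le0<G(\xi,J)$. Let $\phi(\xi)\in[0,J]$ be the unique root of $G(\xi,\cdot)$.

For $\xi$ near the cube there is still a unique root in $(-1,J)$, and it is simple. Hence $\phi$ is twice continuously differentiable near the cube, with

$$\nabla\phi(\xi)=\frac{\omega(\tau)}{\partial G(\xi,\tau)/\partial\tau},\qquad\tau=\phi(\xi).\tag{2.13}$$

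If $\xi,\zeta$ lie in the cube and $(\zeta-\xi)'\nabla\phi(\xi)\ge0$, then $G(\zeta,\tau)\le0$, and so $\phi(\zeta)\ge\tau$. Thus $\phi$ is pseudo-convex.

In case (a),

$$\phi(\xi)=\frac{\sum_j jA^j\xi_j}{1+\sum_jA^j\xi_j}.$$

In case (b), each $\omega_j$ and its first two derivatives are bounded by $6AJ^3$ on $[0,J]$, and the denominator in (2.13) is at least $1$. So the first and second derivatives of $\phi$ are bounded by a polynomial in $A$ and $J$, hence in $n$ and $B$.

Let $\epsilon^j$ be the $j$th unit vector of $E^J$. In both cases, for $\xi$ in the cube,

$$\phi(\epsilon^j)\le j,\qquad\text{and}\qquad\xi_j\le\delta\ \text{ whenever }\ j\ge\phi(\xi)+1.\tag{2.14}$$

The first statement follows from $G(\epsilon^j,j)=j>0$. For the second, use the equation $\sum_l\xi_l\omega_l(\tau)=\tau\le J$. In case (b) all its terms are nonnegative, so $A\xi_j\le J$. In case (a) each negative term has $l<\tau\le j-1$ and is at least $-JA^{j-1}$, so $A^j\xi_j\le J+J^2A^{j-1}$. Either way $\xi_j\le2J^2/A=\delta$.

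*The function $h$.* For $0\le\tau\le1$ let $j(\tau)=\max(1,\lceil J\tau\rceil)$, so that $J\tau\le j(\tau)\le J\tau+1$. For $t\in\Delta$ let $z(t)\in C$ have $i$th block $\epsilon^{j(t_i)}$. Let $K$ be the convex hull of the points

$$\frac1r\sum_{i=0}^nz(t^i),\qquad\text{where }t^0,\dots,t^n\in\Delta\ \text{ and }\ \sum_{i=0}^nt^i_i>\sigma.\tag{2.15}$$

There are finitely many such points, and there is at least one because $\sigma<r$. Define $\Theta$ by taking $h=V\delta^{-2}d_K^2$ in (2.12). Define $\Theta^t$ with $K[z(t)]$ in place of $K$. These sets lie in $C$ and $\rho<r$, so all these functions $h$ satisfy the bounds in (b).

*Statement* (I). By (2.14), $F^t(z(t))\le J+r$. It remains to show that $F>V$ on $C$. Suppose that $F(x)\le V$, and let $u=P_Kx$. Then $\|x-u\|\le\delta$.

By Carathéodory's theorem, $u$ is a convex combination of points (2.15) in which one point has weight at least $1/(m+1)$. Let $t^0,\dots,t^n$ define that point. For each $i$, coordinate $j(t_i^i)$ of $u^{(i)}$ is at least $3\delta$, so the same coordinate of $x^{(i)}$ exceeds $\delta$. By (2.14), $\phi(x^{(i)})>Jt_i^i-1$. Adding these inequalities gives

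$$F(x)>\sigma J-r\ge\rho J+3\rho r-r>V,$$

a contradiction.

*Statement* (II). Let $u=P_Kx$. By Property 1, disagreement at $x$ is confined to the set

$$H=\{t\in\Delta\mid(x-u)'(z(t)-u)>0\}.$$

Assume that $H$ is nonempty, and put $b_i=\sup_{t\in H}t_i$. If $|b|>\sigma$, we can choose $t^0,\dots,t^n\in H$ with $\sum_it_i^i>\sigma$. The point $y\in K$ that they define in (2.15) satisfies $(x-u)'(y-u)>0$, contrary to (2.1). Hence $|b|\le\sigma$, and $H\subset D(w,\sigma)$ for some $w\in\Delta$. ∎

The sums in case (a) are of the form studied in [5]. When the convex part is available only through evaluations, exponential dependence on the number of ratios is therefore unavoidable at every constant approximation factor.

## 3. Remarks on sums of pseudo-convex functions

If all terms are known to be convex, one point certifies the exact minimum for every $n$. For nonnegative pseudo-convex terms, Theorem 1 gives the following picture.

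* One point always suffices if and only if $\rho\ge n+1$, since $D(w,\rho)=\Delta$ exactly when every $\rho w_i\ge1$. This is the furthest that a one-point condition such as [8, Property 0] can be extended to sums.
* For two terms, $N(1,\rho)=\lceil1/(\rho-1)\rceil$. For fixed $n$, $N(n,1+\varepsilon)$ has order $\varepsilon^{-n}$ as $\varepsilon\to0$.
* The best factor certifiable with polynomially many points has order $n/\ln n$. Indeed $B^n\ge e^{n/\rho}$ always, while $B^n\sim n^a$ when $\rho=n/(a\ln n)$ with $a>0$ fixed.

The certificates in Theorem 1 consist only of repeated uses of the one-point argument in Property 0. The identity $N=\kappa$ says that in the worst case no other use of values and gradients saves even one point.

Some limits of the results should be stated. On the examples of Theorems 2 and 3, the upper and lower bounds on evaluations differ by a factor polynomial in $n$ and $B$. They determine the exponential rate for each fixed $\rho$, but not the exact power of $\rho-1$ for fixed $n$. The lower bounds let the dimension grow with $n$, and they concern access by evaluations rather than running time on explicit formulas. They remain valid if quasi-convex terms are admitted, as in the constraints of [8]. The upper bounds use the pseudo-convexity of every term.

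## 4. Acknowledgement

Several devices above are borrowed. Weighted minimax problems, and random weights for them, are standard in multiobjective optimization [1], [7]. The evaluation model and the centroid method of Levin and Newman are described in [11]. Hiding an extra vertex just outside a convex body is familiar from lower bounds for estimating diameters [2]. Random covering followed by repair is the method behind [13]. The combination of an atom and an exponential density in Property 3 was suggested by the optimal input for the additive exponential noise channel [14].
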